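# The Least Inappropriate Cost Function for an Estimation Technique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many estimation techniques minimize no expected posterior cost. This paper asks which cost function gives such a technique the smallest relative error. The techniques considered commute with translations and changes of scale (and with orthogonal maps, in dimension two or more) and satisfy a mild condition on nearly certain two-point posteriors. The costs considered are nonnegative, Borel, locally bounded, zero at correct estimates, and not zero almost everywhere. It is shown that the smallest relative error is always attained by a power of the error, with overestimates and underestimates possibly weighted differently on the line. For expected shortfall with tail probability at most 5%, every cost has relative error above 9%, and an explicit 3/2 power has relative error at most 11%. The relative errors that the mode, median and mean on the line can have under one common cost are determined exactly. For Tukey's median in dimension two or more the smallest relative error is exactly 100%.

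An estimation technique is often fixed before any cost is. A vision system may be built around a median, and a bank may be required to report the mean of its worst outcomes. Sher [Sher86] calls a cost *appropriate* for a technique when the technique always minimizes it in posterior expectation. He measures the failure of this property by the *relative error*, the largest proportional excess of the technique's expected cost over the optimum.

Each of his three techniques has an appropriate cost. Many other techniques have none, and for them his measure suggests a new question: "How small can the relative error of a given technique be made by choosing the cost function, and which cost function makes it smallest?" This is a minimization over functions of two variables, with no convexity, smoothness or symmetry imposed. For the techniques described above, I show that it reduces to a minimization over at most two numbers.

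## 1. Previous Work on Appropriate Costs

The costs appropriate for the mean and for quantiles were characterized in [Savage71] and [Thomson79]. A technique that is the unique minimizer of some expected cost is now called *elicitable*. Expected shortfall is not elicitable [Gneiting11], and expectiles are the only elicitable coherent risk measures [Ziegel16] [Bellini15] [Delbaen16]. The usual measure of non-elicitability is the number of quantities that must be reported together to restore elicitability [Fissler16] [Frongillo21]. Invariant costs for techniques that are exactly optimal are studied in [Fissler19].

These results concern exact optimality. They leave open whether expected shortfall can be brought within an arbitrarily small percentage of optimal. I know of no earlier positive lower bound on its relative error that holds over all costs.

For the fixed cost $|s-t|^p$ with $p\ge1$, the relative error of the mean is known from [Franchetti90] (see also [Shargorodsky20]), and that of the median from [Feigenbaum17]. Section 5 turns these values into bounds for every cost.

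Averaging over a group, as in section 3, is the idea of the Hunt–Stein theorem [Lehmann05]. Here it is the cost that is averaged, and the result is invariant under scaling only up to a factor. That factor is found from a critical exponent of convergence, a device familiar from [Patterson76].

## 2. Terminology

The set of states $S\subseteq\mathbf R^n$ is convex with nonempty interior. It may be compact. A *cost function* $\delta(s,t)\ge0$ is the cost of reporting $s$ when $t$ is true. It is Borel, is bounded on compact sets, and has Sher's normalization $\delta(t,t)=0$. It is *nontrivial* if it is not zero almost everywhere. Every nonzero continuous cost is nontrivial.

Posteriors have finite support, so the lower bounds below also hold for any larger class of posteriors. The point mass at $t$ is written $[t]$. A *technique* $e$ assigns estimates $e(P)\in\mathbf R^n$ to posteriors $P$ on $\mathbf R^n$. It may be undefined on some posteriors, such as those with ties.

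The *ratio* $K(e,\delta)$ is the least $K\ge1$ for which equation 1 holds whenever $s$, $e(P)$ and the support of $P$ lie in $S$. It is $\infty$ if there is no such $K$.

$$E_P\,\delta(e(P),t)\le K\,E_P\,\delta(s,t)\tag{1}$$

Sher's relative error is $K(e,\delta)-1$. Its infimum over nontrivial costs is the *least relative error* of $e$.

Let $H$ be the orthogonal group $O(n)$. When $n=1$, the choice $H=\{1\}$ is also allowed. A technique is *equivariant* if its domain is preserved by, and it commutes with, the maps $x\mapsto u+\lambda Rx$ for $u\in\mathbf R^n$, $\lambda>0$, $R\in H$. It is *responsive* if, for every $v\ne0$, the estimate for $(1-\pi)[0]+\pi[v]$ is defined for $\pi$ near 1 and tends to $v$ as $\pi\uparrow1$.

When $H=\{1\}$, a *power cost* has the form of equation 2, with $p,a,b\ge0$ and $a+b>0$.

$$\delta(s,t)=a\,(t-s)_+^p+b\,(s-t)_+^p\tag{2}$$

When $H=O(n)$, a power cost is a positive multiple of $|s-t|^p$. Throughout $0^0=0$, so $|s-t|^0$ is the 0-1 cost. The ratio of an equivariant technique under a power cost does not depend on $S$, since any finite configuration can be shrunk and moved into $S$.

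## 3. Least Relative Error

**Theorem 1.** *Fix $H$. Let $\delta$ be a nontrivial cost under which at least one responsive equivariant technique has finite ratio. Then there is a single power cost $\delta^*$ such that*

$$K(e,\delta^*)\le K(e,\delta)\quad\text{for every equivariant technique } e.$$

*The least relative error of any responsive equivariant technique is attained by a power cost.*

The proof averages $\delta$ over positions and over very small scales. The first step ensures that something survives at those scales.

### 3.1. Costs Vanish No Faster Than a Power

For a compact convex set $B$, let $B^r$ be its closed $r$-neighborhood. Let $\Phi(B,r)$ be the integral of $\delta$ over the pairs $s,t\in B$ with $|s-t|\le r$. By nontriviality, $\Phi(B_0,r_0)>0$ for some $r_0$ and some compact convex $B_0$ in the interior of $S$. Choose $0<\eta\le1/3$ so that $B=B_0^{3\eta r_0}$ is still in the interior.

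Take a responsive equivariant technique with ratio $K<\infty$. By symmetry its estimate for $(1-\pi)[0]+\pi[v]$ has the form $\theta v$. Choose $\pi<1$ with $|1/\theta-1|\le\eta$. The numbers $\pi$ and $\theta$ do not depend on $v$, except that the two signs of $v$ are treated separately when $H=\{1\}$.

Given $s\ne t$, put $t'=t+(s-t)/\theta$ and $m=(t+t')/2$. The estimate for $(1-\pi)[t]+\pi[t']$ is $s$. If these points lie in $S$, comparing $s$ with $m$ gives equation 3.

$$\delta(s,t)\le\frac K{1-\pi}\bigl(\delta(m,t)+\delta(m,t')\bigr)\tag{3}$$

Here $|m-t|=|m-t'|\le\frac23|s-t|$ and $|t'-s|\le\eta|s-t|$. The maps $(s,t)\mapsto(m,t)$ and $(s,t)\mapsto(m,t')$ are linear, with Jacobian $(2\theta)^{-n}$ in absolute value. Integrating equation 3 therefore gives a constant $C>1$ with

$$\Phi(D,r)\le C\,\Phi(D^{\eta r},\tfrac23r)$$

for every compact convex $D$ such that $D^{\eta r}\subseteq S$.

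Iterate from $(B_0,r_0)$. The enlargements total at most $3\eta r_0$, so $\Phi(B,(2/3)^kr_0)\ge C^{-k}\Phi(B_0,r_0)$. Since $\Phi$ increases with $r$, equation 4 holds for some $c,A>0$.

$$\Phi(B,r)\ge c\,r^A\qquad(0<r\le r_0)\tag{4}$$

### 3.2. Position Can Be Averaged Out

Choose $\rho>0$ with $B^{3\rho}\subseteq S$. Put $N=A+1$ and $d(u)=(\rho-\operatorname{dist}(u,B))_+$. With $dR$ the Haar probability on $H$, define

$$g(x)=\int_H\int_{B^\rho}\delta(u,u+Rx)\,d(u)^N\,du\,dR\qquad(|x|\le\rho),$$

and put $g(x)=0$ for $|x|>\rho$. The function $g$ is bounded and $H$-invariant, and $g(0)=0$. Since $d=\rho$ on $B$, equation 4 gives equation 5 for small $r$.

$$\int_{|x|\le r}g(x)\,dx\ge c\rho^Nr^A\tag{5}$$

Now let $e$ be any equivariant technique with $K=K(e,\delta)<\infty$. Fix a posterior $P=\sum\pi_i[t_i]$ in its domain and a competing estimate $s$. Translate so that $e(P)=0$. For all small $\lambda>0$, all $u\in B^\rho$ and all $R\in H$, equation 1 gives

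$$\sum\pi_i\,\delta(u,u+\lambda Rt_i)\le K\sum\pi_i\,\delta(u+\lambda Rs,u+\lambda Rt_i).$$

Integrate against $d(u)^N\,du\,dR$, and substitute $v=u+\lambda Rs$ on the right. The function $d$ is 1-Lipschitz, so for each $\varepsilon>0$,

$$d(v-\lambda Rs)^N\le(1+\varepsilon)\,d(v)^N+C_\varepsilon(\lambda|s|)^N.$$

Since $\delta$ is bounded on $B^{3\rho}\times B^{3\rho}$, equation 6 follows for small $\lambda$.

$$\sum\pi_i\,g(\lambda t_i)\le K(1+\varepsilon)\sum\pi_i\,g(\lambda(t_i-s))+C'\lambda^N\mathbf 1_{\{\lambda\le\lambda_1\}}\tag{6}$$

The left side is bounded and vanishes for large $\lambda$. After enlarging $\lambda_1$ and $C'$, equation 6 therefore holds for all $\lambda>0$. These constants may depend on $e,P,s$ and $\varepsilon$.

### 3.3. Scale Can Be Averaged Out

If $H=\{1\}$, put $g_\pm(r)=g(\pm r)$. Otherwise let both $g_+(r)$ and $g_-(r)$ be the value of $g$ at radius $r$. Define

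$$p=\sup\Bigl\{q:\int_0^\rho\bigl(g_+(r)+g_-(r)\bigr)r^{-q-1}\,dr<\infty\Bigr\}.$$

The integral converges for $q<0$, because $g$ is bounded. It diverges for $q\ge A$, because by equation 5 its part over $(0,r)$ does not tend to zero with $r$. Thus $0\le p\le A$, and $N-p\ge1$.

Put $\gamma_\pm(y)=\exp(py)\,g_\pm(\exp(-y))$ and $\gamma=\gamma_++\gamma_-$. By the definition of $p$, for every $\beta>0$ the integral of $\gamma(y)\exp(-\beta y)$ is finite and the integral of $\gamma(y)\exp(\beta y)$ is infinite. Fix $0<\beta<1$ and define the finite quantities

$$M_\pm(T)=\int\gamma_\pm(y)\exp(-\beta|y-T|)\,dy,\qquad M=M_++M_-.$$

There is a sequence $T_k\to\infty$ with $\exp(\beta T_k)M(T_k)\to\infty$. Otherwise

$$\int_T^{T+1}\gamma(y)\,dy\le\exp(\beta)M(T)=O(\exp(-\beta T)),$$

which would make $\gamma(y)\exp(\beta y/2)$ integrable.

Pass to a subsequence on which $M_+(T_k)/M(T_k)$ converges to some $a_\beta$. Let $\delta_\beta$ be the power cost with exponent $p$ and weights $a_\beta$ and $1-a_\beta$. When $H=O(n)$ this means $\frac12|s-t|^p$. None of these choices involves $e,P,s$ or $\varepsilon$.

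In equation 6 set $\lambda=\exp(-y)$, multiply by $\exp(py-\beta|y-T|)$, and integrate over $y$. A term $g(\lambda x)$ with $x\ne0$ becomes

$$|x|^pM_\pm(T-\log|x|),$$

with the sign of $x$ when $H=\{1\}$. Let $\ell\ge1$ bound $|x|$ and $1/|x|$ for all nonzero $x$ among the $t_i$ and the $t_i-s$. Then this term is within a factor $\ell^\beta$ of $|x|^pM_\pm(T)$.

Since $\beta<N-p$, the last term of equation 6 contributes at most

$$C'\int_{-\log\lambda_1}^\infty\exp\bigl(-(N-p)y-\beta(T-y)\bigr)\,dy=O(\exp(-\beta T)).$$

Set $T=T_k$, divide by $M(T_k)$, and let $k\to\infty$. That contribution disappears. Letting $\varepsilon\to0$ then gives equation 7.

$$E_P\,\delta_\beta(0,t)\le K\ell^{2\beta}E_P\,\delta_\beta(s,t)\tag{7}$$

Finally let $\beta\to0$ along one fixed sequence on which $a_\beta$ converges. The limiting power cost $\delta^*$ satisfies equation 1, with $K=K(e,\delta)$, for all $e$, $P$ and $s$. This proves the first part of Theorem 1.

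### 3.4. The Least Relative Error Is Attained

Let $e$ be responsive and equivariant. If its least relative error is infinite, any power cost attains it. Otherwise the first part gives a minimizing sequence of power costs, which can be normalized so that the larger weight is 1.

Apply equation 3 on $\mathbf R^n$, with $\eta=1/3$, to a pair with $|s-t|=1$ and cost 1. It gives $(3/2)^p\le2K/(1-\pi)$, so the exponents are bounded. A subsequence of the exponents and weights converges, and each instance of equation 1 passes to the limit. ∎

## 4. Tail Mean Estimation

Let $n=1$, $H=\{1\}$ and $0<\alpha<1$. Write $P=(1-\alpha)L+\alpha U$, where $L$ and $U$ are probability distributions and no atom of $L$ exceeds an atom of $U$. The *tail mean*, or expected shortfall, is the mean of $U$. It is equivariant and responsive.

**Theorem 2.** *Let $0<\alpha\le1/20$. Under every nontrivial cost the tail mean has relative error greater than $0.09$. Under the cost*

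$$(t-s)_+^{3/2}+\frac{6\alpha}{19}\,(s-t)_+^{3/2}$$

*its relative error is at most $0.11$.*

### 4.1. Every Cost Loses Nine Percent

By Theorem 1 only power costs need be considered. If $a$ or $b$ is zero, an endpoint of the support has cost zero. The tail mean can lie strictly between the endpoints, so the ratio is infinite. Otherwise the cost can be scaled to the form of equation 8, with $c>0$.

$$\delta(s,t)=\alpha^{-1}(t-s)_+^p+c\,(s-t)_+^p\tag{8}$$

For $0<x<1$ the posterior $P_x=(1-\alpha x)[0]+\alpha x[1]$ has tail mean $x$. The quotient of its expected costs at $x$ and at $s\in[0,1]$ is equation 9, with $\kappa=c(1-\alpha x)$.

$$\frac{x(1-x)^p+\kappa x^p}{x(1-s)^p+\kappa s^p}\tag{9}$$

If $p<1$, taking $s=0$ and $x\to0$ makes this unbounded. So assume $p\ge1$. For $s>x$ the quotient decreases in $\kappa$. When $c\le0.3$, the ratio is therefore at least the value of equation 9 at $\kappa=0.3$.

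When $c\ge0.3$, use $L=[-y]$ and $U=(1-\mu)[u]+\mu[z]$, where $y>0$, $0\le u\le1\le z$ and $U$ has mean 1. Compare the tail mean 1 with the estimate 0. Dropping a nonnegative term from the numerator leaves equation 10, with $\kappa=c(1-\alpha)\ge0.285$.

$$\frac{\kappa(1+y)^p+\mu(z-1)^p}{\kappa y^p+(1-\mu)u^p+\mu z^p}\tag{10}$$

This quotient increases in $\kappa$, so the ratio is at least its value at $\kappa=0.285$. Figure 1 covers all $p\ge1$ in both cases.

| Row | Equation | Parameters | Range of $p$ | Value at left end | Value at right end |
|---|---|---|---|---|---|
| A | 9 | $x=0.45,\ s=2/3$ | $[1,5/3]$ | 1.0928 | 1.0920 |
| B | 9 | $x=1/3,\ s=1/2$ | $[5/3,\infty)$ | 1.0911 | |
| C | 10 | $y=3,\ u=0,\ z=25,\ \mu=1/25$ | $[1,7/5]$ | 1.1320 | 1.0922 |
| D | 10 | $y=5,\ u=1/5,\ z=17,\ \mu=1/21$ | $[7/5,5/3]$ | 1.0908 | 1.0939 |
| E | 10 | $y=7,\ u=z=1,\ \mu=0$ | $[5/3,\infty)$ | 1.0987 | |

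Figure 1: Five Test Posteriors (values rounded down)

In rows A, C and D, the numerator minus $1.09$ times the denominator is a sum of exponentials in $p$. Ordered by base, its coefficients run negative, positive, negative. By Descartes' rule for exponential sums [PolyaSzego76], it has no more real zeros than sign changes, so at most two. It is negative near $\pm\infty$ and positive at both ends of the range. Hence both zeros lie outside the range.

In row B the quotient is $(10(4/3)^p+9(2/3)^p)/19$. This is convex and equals 1 at $p=0$, so it increases beyond $5/3$. In row E the reciprocal of the quotient is $(7/8)^p+8^{-p}/0.285$, which decreases. Every quotient thus exceeds $1.09$ throughout its range.

### 4.2. The 3/2 Power Loses at Most Eleven Percent

Use equation 8 with $p=3/2$ and $c=6/19$, and put $K=1.11$. Let $m$ be the tail mean and let $\phi(t)=\delta(m,t)-K\delta(s,t)$. The claim is that $E_P\phi\le0$ for every $s$. This is clear when $s=m$.

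**The case $s<m$.** Rescale so that $s=0$ and $m=1$. I first show that equation 11 holds for all real $t$.

$$K\,t_+^{3/2}-(t-1)_+^{3/2}\ge0.8\,t-0.07\tag{11}$$

It is clear for $t\le0$. On $[0,1]$ the minimum of $Kt^{3/2}-0.8t$ is $-4(0.8)^3/(27K^2)>-0.062$.

For $t=v^2$ with $v\ge1$, the bound $(1-w)^{3/2}\le(1-w)(1-w/2)$ at $w=1/t$ gives $(t-1)^{3/2}\le v^3-\frac32v+\frac1{2v}$. It is then enough that

$$v^2q(v)+0.07v\ge0.5,\qquad q(v)=0.11v^2-0.8v+1.5.$$

On $[1,3]$ the function $v^2q(v)$ rises and then falls, and it equals $0.81$ at both ends. For $v\ge3$, the bound $q\ge1/22$ makes the left side at least $9/22+0.21$. This proves equation 11.

Since $U$ has mean 1 and $L$ has no atom above 1, equation 11 gives

$$\alpha^{-1}E_P\bigl((t-1)_+^{3/2}-Kt_+^{3/2}\bigr)\le-0.73.$$

The rest of $\phi$ is $c\bigl((1-t)_+^{3/2}-K(-t)_+^{3/2}\bigr)$. Its maximum, at $t=-1/(K^2-1)$, is $cK/\sqrt{K^2-1}<0.728$. Hence $E_P\phi<0$.

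**The case $s>m$.** The distribution $U$ is a mixture of distributions with mean $m$ on at most two points. By linearity, assume that $U$ is one of these. The function $\phi$ increases on $(-\infty,m]$, so moving $L$ up to the lowest atom of $U$ can only increase $E_P\phi$.

The result is either $[m]$, for which the claim is clear, or a rescaled copy of some $P_x$. For $P_x$ an estimate above 1 is worse than 1, so take $x<s\le1$. Now $\kappa=c(1-\alpha x)\ge0.3$, and it suffices to bound equation 9 at $\kappa=0.3$.

The denominator is convex in $s$. Its derivative at $s=x$ is nonnegative when $x(1-x)\le0.09$, and then the quotient is at most 1. This leaves $0.1\le x\le0.9$.

The minimum of the denominator over $s$ is $0.3x/\sqrt{x^2+0.09}$. In the numerator use $\sqrt w\le(w+\frac12)/\sqrt2$ for $w=x$ and $w=1-x$. The square of the quotient is then at most

$$W(x)=\frac{Q(x)^2(x^2+0.09)}{0.18},\qquad Q(x)=x^2-2.2x+1.65.$$

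The derivative $W'$ has the sign of $3x^3-4.4x^2+1.83x-0.198$. At $0.1$, $0.474$, $0.476$ and $0.9$ this cubic has signs $-,+,-,+$. So $W$ is largest at an endpoint or in $[0.474,0.476]$. At both endpoints $W=1.152$. On the small interval $Q$ is positive and decreasing, so

$$W\le\frac{Q(0.474)^2(0.476^2+0.09)}{0.18}<1.218<K^2.\qquad∎$$

As an example, take $\alpha=0.025$. Charge the 3/2 power of the error, and weight underestimates $380/3$ times as heavily as overestimates. A forecaster who honestly reports expected shortfall then pays in expectation at most 11% more than the best strategic forecaster. No nontrivial cost lowers this guarantee to 9%.

An open question is the exact constant between these bounds. By Theorem 1 it is a minimum over the two numbers $p$ and $c$.

## 5. Mode, Median and Mean Estimation

Theorem 1 supplies one power cost for all techniques at once. It therefore also decides how well a single cost can serve several techniques. Let $n=1$ and $H=O(1)$, and leave the mode and median undefined at ties.

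For $p\ge1$, let $D_p$ be the best constant in $E|X-EX|^p\le D_p\,E|X|^p$ over all random variables $X$. By [Franchetti90], as presented in [Shargorodsky20], $D_1=2$, and for $p>1$

$$D_p=\max_{0<\pi<1}\bigl(\pi^{p-1}+(1-\pi)^{p-1}\bigr)\bigl(\pi^{1/(p-1)}+(1-\pi)^{1/(p-1)}\bigr)^{p-1}.\tag{12}$$

Two-point distributions show that these constants are sharp. In particular $D_2=1$ and $D_{4/3}=(1+2/\sqrt3)^{1/3}$.

**Theorem 3.** *Let $K_0,K_1,K_2\in[1,\infty]$. There is a nontrivial cost under which the mode, median and mean have ratios at most $K_0,K_1,K_2$ respectively if and only if one of the following holds.*

1. *$K_1\ge2$ and $K_2=\infty$.*
2. *$K_0=\infty$, and $K_1\ge2^{p-1}$ and $K_2\ge D_p$ for some $p\in[1,2]$.*

All three techniques are responsive. By Theorem 1 it is enough to compute their ratios under $|s-t|^p$.

**The mode** has ratio 1 when $p=0$. For $p>0$, place $k$ equally likely states very close together and a slightly more likely state at distance 1. The quotient of costs approaches $k$, so the ratio is infinite.

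**The mean** has ratio $D_p$ for $p\ge1$. For $p<1$ its ratio is infinite, as $(1-\pi)[0]+\pi[1]$ shows when $\pi\to0$.

**The median** has ratio $2^{|p-1|}$. To see the upper bound, let the median be 0 and let $s>0$. Pair the mass at points $t>0$ with an equal mass at points $t'\le0$. Unpaired mass is closer to 0 than to $s$. Each pair satisfies

$$|t|^p+|t'|^p\le2^{(1-p)_+}|t-t'|^p\le2^{|p-1|}\bigl(|t-s|^p+|t'-s|^p\bigr).$$

For $p\ge1$ the bound is approached by two nearly equal masses, with $s$ their midpoint. For $p\le1$ it is approached by masses $\frac12-\varepsilon,\,2\varepsilon,\,\frac12-\varepsilon$ at $-1,0,1$, with $s=1$.

The choice $p=1$ is at least as good for all three techniques as any $0<p<1$. Likewise $p=2$ is at least as good as any $p>2$. The remaining exponents give the two cases. ∎

As an example, suppose one cost must judge both the mean and the median. Each product in equation 12 is log-convex in $p$ by Hölder's inequality, and $D_p\ge1=D_2$. So $D_p$ is nonincreasing on $(1,2]$. Splitting at $p=4/3$ shows that one of the two techniques has relative error at least $2^{1/3}-1>0.25$. Under $|s-t|^{4/3}$ both have relative error below $0.30$.

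## 6. Multivariate Median Estimation

Let $n\ge2$ and $H=O(n)$. The *depth* of a point is the least probability of a closed halfspace containing it. *Tukey's median* [Tukey75] is the deepest point, when that point is unique.

**Theorem 4.** *Let $n\ge2$.*

1. *Suppose a technique commutes with all invertible affine maps, is defined on uniform distributions on the vertices of triangles, and returns the heavier point of each unequal two-point posterior. Then its least relative error is at least $2^{1/5}-1>0.14$.*
2. *The least relative error of Tukey's median is exactly 1. It is attained by the 0-1 cost.*

Both kinds of technique are responsive and equivariant, so only the costs $|s-t|^p$ need be checked.

For the first part, two nearly equal masses give ratio at least $2^{p-1}$. This settles $p\ge6/5$. On the uniform distribution on three noncollinear points, affine symmetry forces the estimate to be the centroid (compare [Obenchain71]). For $p=0$ this gives a quotient of $3/2$. For $0<p\le6/5$, let two vertices approach 0 while the third stays at distance 1, and compare with the estimate 0. The quotient tends to

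$$2\cdot3^{-p}+(2/3)^p\ge2\cdot3^{-6/5}+(2/3)^{6/5}>1.149>2^{1/5}.$$

For the second part, give the $n+1$ vertices of a simplex nearly equal probabilities, with $v_0$ strictly the most likely. Any other point $x$ of the simplex has a barycentric coordinate $b_i(x)>0$ with $i\ne0$. The halfspace $\{b_i\ge b_i(x)\}$ contains no vertex but $v_i$. Points outside the simplex have depth zero. So Tukey's median is $v_0$. Moving the other $n$ vertices together gives ratio at least $n\ge2$ for every $p>0$.

For $p=0$, the collinear masses $\frac12-\varepsilon,\,2\varepsilon,\,\frac12-\varepsilon$ give ratio at least 2. Conversely, an atom of probability above $\frac12$ is both Tukey's median and the mode. If there is no such atom, every estimate has expected cost between $\frac12$ and 1. So the ratio under the 0-1 cost is exactly 2. ∎

An open question is the best constant in the first part.

## 7. Conclusions

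For a responsive equivariant technique, a power cost is always among the least inappropriate cost functions. This makes it possible to prove bounds over all nontrivial costs from a few posteriors. Five test posteriors and one limiting argument show that expected shortfall, at tail probabilities up to 5%, has relative error above 9%. A 3/2 power keeps it at or below 11%. The same reduction gives the exact trade-off among the mode, median and mean on the line, and the exact least relative error of Tukey's median in dimension two or more.

The reduction uses scale equivariance and, in several dimensions, orthogonal equivariance. It does not cover techniques with a built-in scale or with preferred axes.
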